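# Near-Optimal Adversarial Robustness from a Fragile Expert, without Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robust policies are usually trained by playing a game over the reward. An imitation learner has no reward, so existing guarantees assume that its expert is already robust. We show that neither a reward nor a robust expert is needed. We construct an efficient filter that depends only on the dynamics and the attack budget, and place it in front of an expert that is optimal only in the absence of attacks. In any linear system, and simultaneously for every quadratic cost that explains the expert, the student's worst-case regret under combined sensory and physical attacks is within a factor $O(\log^2 H\log^2 N)$ of that of the best policy designed with knowledge of the cost. Here $H$ is the horizon and $N$ is the number of constraints on the attack. The factor does not depend on stability or conditioning. It also holds, to leading order in the attack size, for smooth nonlinear dynamics and costs. For $\ell_\infty$ attacks, every imitation learner can be forced to lose $\Omega(\log^2 H\log N)$, and our student attains this rate against the best affine controller. Affine students can be forced to lose $\Omega(N)$, and memoryless students an infinite factor.

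**Keywords:** Imitation Learning, Adversarial Robustness, Separation Principle

## 1 Introduction

Imitation learning is the natural tool when good behavior is easier to demonstrate than to score. Learned policies, however, can fail under small perturbations of their inputs [2]. When a reward is available, one can train against an adversary that tries to lower it [3].

Wang et al. [1] asked how to obtain such robustness when the reward is missing. They distinguished *sensory* attacks, which corrupt what the agent sees, from *physical* attacks, which move the state. Their method, ARIL, replaces the reward by the distance to the expert's action. Its guarantee requires a realizable expert, a near-optimal adversary in every round, and an expert whose action no attack can change. The last condition is severe: if the attacks fill a ball, it forces the expert to be constant on a connected state space.

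Once that condition is dropped, mistakes under attack are unavoidable. A robust policy must decide which mistakes to accept, and the expert's actions do not say which ones are expensive. Robust control suggests that this is a real obstacle, since the optimal $H_\infty$ state estimator depends on the cost [4]. This leaves a basic question: *how much robustness is lost by having an expert in place of a reward?*

In this work, we show that the loss is polylogarithmic. The student explains its observations by a hypothetical attack, computes the state that this attack would have produced, and does what the expert would do there. It chooses the explanation so that no single attack constraint absorbs too many revisions. Giving these revisions random signs then produces an attack that hurts *every* policy almost as much as the true attack hurt the student, whatever the cost may be.

Our contributions are fourfold. (1) We give a reward-free student, using $(n+1)H$ expert queries in state dimension $n$ and no trained adversary, that is near-minimax for all linear-quadratic problems consistent with its expert. (2) We show that the same student approximately solves the min-max imitation problem of [1] for all symmetric convex losses at once. (3) We extend the regret guarantee to smooth nonlinear problems under small attacks. (4) We prove lower bounds that match up to constants for energy-bounded attacks, and up to one factor of $\log N$ for $\ell_\infty$ attacks.

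## 2 Related Work

**Robust Imitation Learning.** DAgger [5] and DART [6] teach a student to recover from its own errors, and ARIL [1] adds a learned attacker. Multi-agent imitation [7] learns unexploitable policies from experts that are already at equilibrium. Robust classification now has optimal sample bounds [8], but its loss is known. Empirically, Qu et al. [9] distill robust students from fragile teachers, and Shcherba et al. [10] train a state estimator for a frozen expert. We know of no earlier guarantee that compares a reward-free student of a fragile expert with the minimax policy for the true cost.

**Robust Control and Estimation.** Estimation and control separate exactly under Gaussian noise, but not in $H_\infty$ control [4]. Regret-optimal measurement-feedback controllers are known for energy-bounded disturbances [11, 12]. For per-step ellipsoidal disturbances and a fully observed state, Didier et al. [13] approximate the best linear controller within a constant factor. All these designs take the cost as input.

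The closest cost-free results concern estimation. Any admissible estimate consistent with the data is within a factor two of minimax error at a single time [14]; see [15] for set-valued observers. Applied at each step, this gives a factor $4H$ in our problem. Hassibi and Kailath [16] bound the $H_\infty$ norm of least-squares estimators of the uncorrupted output. For a single energy constraint, a logarithmic bound can also be derived from classical triangular truncation estimates [17]. The new difficulty is to handle many constraints, as in $\ell_\infty$ attacks, where we show that every linear filter can fail.

**Techniques.** We use purified observations [18], the dyadic decomposition of Rademacher and Menshov, and random-sign rounding over intersections of ellipsoids [19]. Our reweighting is inspired by the energy argument for electrical flows in [20]. The new ingredients are an online control of the filter's revisions in every constraint at every time scale, and the conversion of those revisions into an attack on all policies.

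## 3 Preliminaries

We consider states $s_t\in\mathbb R^n$, actions $a_t\in\mathbb R^m$ and times $t=1,\dots,H$. We write $|\cdot|$ for the Euclidean norm and $|z|_G^2=z^\top Gz$.

### 3.1 Sensory and Physical Attacks

An attack is a sequence $\xi=(\xi_1,\dots,\xi_H)$, where $\xi_t=(w_t,v_t)$ has a physical part $w_t$ and a sensory part $v_t$. States and observations follow

$$s_1=\bar s+E_1w_1,\qquad s_{t+1}=F_t(s_t,a_t)+E_{t+1}w_{t+1},\qquad o_t=C_ts_t+D_tv_t. \tag{1}$$

The budget is given by $N$ quadratic forms $q_i(\xi)=\sum_t\xi_t^\top S_{i,t}\xi_t$, with $S_{i,t}\succeq0$ and $\sum_iq_i$ positive definite:

$$\mathcal F_\epsilon=\{\xi: q_i(\xi)\le\epsilon^2\text{ for all }i\}.$$

The *box* budget bounds each of the $N$ coordinates of $\xi$ by $\epsilon$, as in the experiments of [1]. The *energy* budget has $N=1$ and $q_1=|\xi|^2$. Per-step Euclidean bounds, and intersections of all these budgets, are also covered.

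A policy is any sequence of maps $a_t=\pi_t(o_1,\dots,o_t)$. Against a fixed policy, an adaptive white-box attacker produces some sequence $\xi$, so it suffices to consider sequences.

### 3.2 Expert and Regret

The total cost is $J(a,\xi)=\sum_tc_t(s_t,a_t)$. The expert $\pi^e_t(s)$ is an optimal action at time $t$ and state $s$ for the *unattacked* system. We assume nothing about its robustness. The learner knows (1) and the budget and can query the expert. It never observes a cost.

Let $a^\pi(\xi)$ be the actions of $\pi$ under $\xi$. Define

$$\mathcal R_\epsilon(\pi)=\sup_{\xi\in\mathcal F_\epsilon}\Big[J(a^\pi(\xi),\xi)-\min_aJ(a,\xi)\Big],\qquad \mathcal R^*_\epsilon=\inf_\pi\mathcal R_\epsilon(\pi).$$

The infimum runs over all policies, including nonlinear ones designed for the true cost. We write $\mathcal R^{\rm aff}_\epsilon$ for the infimum over policies that are affine in the observation history. Without physical attacks after time 1, the bracket is the performance gap to the expert. We also consider the *performance drop*

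$$\mathcal D_\epsilon(\pi)=\sup_{\xi\in\mathcal F_\epsilon}J(a^\pi(\xi),\xi)-\min_aJ(a,0).$$

A problem is *linear-quadratic* (LQ) if every $F_t$ is affine, every $c_t$ is a convex quadratic polynomial, and $J$ is strictly convex in $a$. This includes time-varying, unstable and partially observed tracking problems.

## 4 Reward-Free Robust Imitation Learning

### 4.1 Clone the Expert

Roll out the expert without attacks to obtain $(s_t^\circ,a_t^\circ)$. Let $\hat\pi^e_t$ be the affine map that agrees with $\pi_t^e$ at $s^\circ_t$ and at $s_t^\circ+\epsilon e_j$ for $j=1,\dots,n$. Let $\tilde s_t(a_{<t},\xi)$ and $\tilde o_t(a_{<t},\xi)$ be the state and observation of (1), linearized along this rollout. In an LQ problem, both the clone and the linearization are exact.

### 4.2 Estimate the Attack

The student picks a weighted least-squares explanation $x_t$ of its first $t$ observations. It raises the weight of a constraint when the explanation violates it badly, and also when the explanation *changes* in the directions that the constraint measures.

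Changes are measured at all dyadic scales. Put

$$\alpha=\lceil\log_2(H+1)\rceil,\qquad\beta=\log_2(4N),\qquad T=2^\alpha .$$

Let $\mathcal I$ be the family of intervals $(k2^j,(k+1)2^j]\subseteq(0,T]$, for integers $k\ge 0$ and $0\le j<\alpha$.

### 4.3 Algorithm

**Algorithm 1** (the student $\hat\pi$ with budget $\epsilon$)

Set $x_0=0$ and $\lambda_1=\dots=\lambda_N=1$. For $t=1,\dots,H$:

1. Observe $o_t$ and let $X_t=\{x:\tilde o_k(a_{<k},x)=o_k\text{ for all }k\le t\}$.
2. Compute $x=\arg\min_{z\in X_t}\sum_i\lambda_iq_i(z)$. If $q_i(x)>4\epsilon^2$ for some $i$, double one such $\lambda_i$ and repeat this step. Otherwise set $x_t=x$.
3. Play $a_t=\hat\pi_t^e(\hat s_t)$, where $\hat s_t=\tilde s_t(a_{<t},x_t)$.
4. Multiply each $\lambda_i$ by $\displaystyle 1+\frac1{68\alpha\epsilon^2}\sum_{r:\,(r,t]\in\mathcal I}q_i(x_t-x_r)$.

Without an attack, $x_t=0$ throughout and the student reproduces the expert's trajectory.

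### 4.4 Analysis

Let $\Lambda=876\,\alpha^2\beta^2$.

**Theorem 4.1.** *In every LQ problem, under any attack in $\mathcal F_\epsilon$, Algorithm 1 solves at most $H+2N$ least-squares problems. It satisfies*

$$\mathcal R_\epsilon(\hat\pi)\le\Lambda\,\mathcal R_\epsilon^*,\qquad\mathcal D_\epsilon(\hat\pi)\le(1+\Lambda)\inf_\pi\mathcal D_\epsilon(\pi).$$

*For the box budget, it also satisfies $\mathcal R_\epsilon(\hat\pi)\le115\,\alpha^2\beta\,\mathcal R^{\rm aff}_\epsilon$.*

The student depends on the cost only through the expert, so one policy meets these bounds for all costs that explain the expert. The estimates $x_t$ do not even depend on the expert. The theorem is therefore an approximate separation principle for worst-case control.

The guarantee also tolerates imperfect experts. Suppose step 3 uses an arbitrary policy, such as a neural network, whose action at $\hat s_t$ is suboptimal by at most $\delta_t$ for the optimal unattacked action-value function. The proof then gives $\mathcal R_\epsilon(\hat\pi)\le2\Lambda\mathcal R^*_\epsilon+2\sum_t\delta_t$.

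Next, consider the imitation objective of [1]. For losses $\ell_t:\mathbb R^m\to[0,\infty)$, let

$$\mathcal L_\epsilon(\pi)=\sup_{\xi\in\mathcal F_\epsilon}\sum_t\ell_t\big(a_t-\pi_t^e(s_t)\big).$$

**Theorem 4.2.** *Suppose the dynamics and the expert are affine. The expert need not be optimal for any cost. With $\gamma=21\alpha^{3/2}\beta$, for all even convex losses $\ell_1,\dots,\ell_H$,*

$$\mathcal L_\epsilon(\hat\pi)\le\tfrac65\inf_\pi\mathcal L_{\gamma\epsilon}(\pi).$$

Finally, we leave the linear setting. Call a problem *regular* if:

- all $F_t$ and $c_t$ are twice continuously differentiable;
- actions lie in a compact set, and $J(\cdot,0)$ has a unique minimizer, which is interior and has a positive definite Hessian;
- every $D_t$ has full row rank, so that every sensor can be attacked.

No convexity is assumed.

**Theorem 4.3.** *In a regular problem, let $\hat\pi_\epsilon$ be Algorithm 1 with budget $2\epsilon$. As $\epsilon\to0$,*

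$$\mathcal R_\epsilon(\hat\pi_\epsilon)\le16\Lambda\,\mathcal R^*_\epsilon+o(\epsilon^2).$$

The remainder depends on the problem, but the leading factor depends only on $H$ and $N$. The proof shows that either $\mathcal R_\epsilon^*=\Theta(\epsilon^2)$, in which case the remainder is negligible, or the student's regret is itself $o(\epsilon^2)$. Proofs are in Appendices A–C.

## 5 Lower Bounds

Fix a system, a budget and an expert. The *price* of a policy $\pi$ is the least $p$ such that $\mathcal R_\epsilon(\pi)\le p\,\mathcal R^*_\epsilon$ for every LQ cost under which the expert is optimal. No amount of expert queries, simulation or adversarial training distinguishes these costs. A lower bound on the price of all policies therefore applies to every imitation learner.

### 5.1 Arbitrary Students

**Theorem 5.1.** *There is an absolute constant $c>0$ such that the following hold for all sufficiently large $H$.*

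1. *If $H\le N\le2^{\sqrt H}$, there is an instance with a box budget in which every policy has price at least $c\log^2H\log N$.*
2. *There is an instance with an energy budget in which every policy has price at least $c\log^2H$.*

*Both statements remain true with $\mathcal R^{\rm aff}_\epsilon$ in place of $\mathcal R^*_\epsilon$, and for the expected regret of randomized students.*

Table 1: The best achievable price in the worst instance, for $H$ and $N$ as above.

| Budget | Benchmark | Lower bound | Upper bound |
|---|---|---|---|
| Energy | all policies | $\Omega(\log^2H)$ | $O(\log^2H)$ |
| Box | affine policies | $\Omega(\log^2H\log N)$ | $O(\log^2H\log N)$ |
| Box | all policies | $\Omega(\log^2H\log N)$ | $O(\log^2H\log^2N)$ |

### 5.2 Restricted Students and General Costs

**Proposition 5.2.** *Each of the following occurs in some instance with a box budget.*

1. *Every memoryless policy has infinite price.*
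2. *Every affine policy has price at least $N/4$, for any given power of two $N\ge2$.*
3. *At a fixed $\epsilon$, every policy has infinite price if all convex $C^2$ costs are allowed.*

Part 1 covers policies of the kind trained in [1], whatever their capacity. Part 2 covers the expert composed with any fixed Kalman or $H_\infty$ filter. Thus both memory and nonlinearity are necessary. Part 3 shows why Theorem 4.3 must be asymptotic. Proofs are in Appendix D.

## 6 Conclusion

In linear-quadratic problems, and to leading order in regular nonlinear ones, the dynamics and a nominally optimal expert determine a nearly minimax policy. The price of the missing reward is polylogarithmic and cannot be made constant. Our results assume known deterministic dynamics, with any noise counted in the attack budget. We have not optimized constants or run experiments. The factor of $\log N$ in the last row of Table 1 remains open.

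## A Proof of Theorem 4.1

### A.1 Reduction to Estimation

This reduction uses only two facts: $J$ is a quadratic polynomial that is strictly convex in $a$, and $o_t$ is affine in $(a_{<t},\xi_{\le t})$.

Let $J_t(a_{\le t},\xi)=\min_{a_{>t}}J(a,\xi)$. Each $J_t$ is quadratic and strictly convex in $a_{\le t}$, and $J_{t-1}=\min_{a_t}J_t$. Completing the square and telescoping gives

$$J(a,\xi)-\min_{a'}J(a',\xi)=\sum_t|a_t-u_t(a_{<t})-M_t\xi|^2_{G_t}, \tag{2}$$

with $G_t\succ0$, $u_t$ affine and $M_t$ linear. Put $L_t=G_t^{1/2}M_t$.

Write $o_t$ as an affine function of $a_{<t}$ plus $Y_t\xi$, and let $K_t=\bigcap_{k\le t}\ker Y_k$. These subspaces decrease with $t$, and $K_0$ is the whole space. By induction on $t$, a policy's first $t$ observations and the coset $\xi+K_t$ determine each other. The regret of any policy therefore has the form

$$\sum_t|\phi_t(\xi)-L_t\xi|^2,\qquad\phi_t\text{ constant on cosets of }K_t. \tag{3}$$

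If the policy is affine, so is each $\phi_t$. Conversely, any family as in (3) is realized by the policy $a_t=u_t(a_{<t})+G_t^{-1/2}\phi_t(\xi)$. Rescaling $\phi_t$ shows that $\mathcal R^*_\epsilon=\epsilon^2\mathcal R^*_1<\infty$.

From now on, rescale the attack so that $\epsilon=1$, and fix the true attack $\xi\in\mathcal F_1$. In Algorithm 1 we have $X_t=\xi+K_t$. The blocks of $x$ after time $t$ are unconstrained, and the objective in step 2 is positive definite and additive over time. Hence those blocks of $x_t$ vanish.

In an LQ problem, it follows that $J_t(a_{<t},\cdot,x_t)$ equals the optimal unattacked action-value function at $\hat s_t$, up to a constant. The student thus plays $u_t(a_{<t})+M_tx_t$, and its regret is

$$\mathcal E=\sum_{t=1}^H|L_t(x_t-\xi)|^2. \tag{4}$$

### A.2 The Revisions Are Small in Every Constraint

For $H<t\le T$, put $x_t=\xi$ and $K_t=\{0\}$. For $I=(r,t]\in\mathcal I$, let $\Delta_I=x_t-x_r$. Then $\Delta_I\in K_r$.

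**Lemma A.1.** *Algorithm 1 performs at most $2N$ doublings, and for every $i$,*

$$\sum_{I\in\mathcal I}q_i(\Delta_I)\le V:=73\alpha\beta .$$

*Proof.* Let $Q_\lambda=\sum_i\lambda_iq_i$. Track the total weight $W=\sum_i\lambda_i$ and the energy $\Phi=\min_{X_t}Q_\lambda$, where $X_0$ is the whole space. Both are nondecreasing, starting from $W=N$ and $\Phi=0$. Since $\xi\in X_t$, we always have $\Phi\le W$. If $x$ is the current minimizer, orthogonality gives

$$Q_\lambda(z)=\Phi+Q_\lambda(z-x)\qquad\text{for all }z\in X_t. \tag{5}$$

*Step 2.* Doubling $\lambda_i$ raises $W$ by $\lambda_i\ge1$. By (5), the new objective at any $z\in X_t$ is at least

$$\Phi+\lambda_i\big(q_i(z-x)+q_i(z)\big)\ge\Phi+\lambda_iq_i(x)/2\ge\Phi+2\lambda_i.$$

Each doubling thus lowers the nonnegative quantity $W-\Phi$ by at least one, so step 2 terminates. Let $\bar W$ be the final total weight. All doublings together add at most half the final energy to $W$, and hence at most $\bar W/2$.

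*Step 4.* Let $\lambda^t,W_t,\Phi_t$ be the values when $x_t$ is accepted, with $t=0$ denoting the initial values. Take $I=(r,t]\in\mathcal I$ with $t\le H$. Since $x_t\in X_r$, (5) gives

$$Q_{\lambda^r}(\Delta_I)=Q_{\lambda^r}(x_t)-\Phi_r\le\Phi_t-\Phi_r.$$

The acceptance test gives $q_i(\Delta_I)\le16$ for all $i$. Therefore

$$Q_{\lambda^t}(\Delta_I)\le\Phi_t-\Phi_r+16(W_t-W_r).$$

In step 4, the interval $I$ adds $Q_{\lambda^t}(\Delta_I)/(68\alpha)$ to $W$. The bound above telescopes over each of the $\alpha$ scales. All executions of step 4 therefore add at most $17\bar W/68=\bar W/4$.

It follows that $\bar W\le N+\bar W/2+\bar W/4$, so $\bar W\le4N$ and there are at most $2N$ doublings.

Each multiplier in step 4 has the form $1+z$ with $0\le z\le16/68$, and so is at least $2^z$. Since $\lambda_i\le4N$, the intervals ending by time $H$ contribute at most $68\alpha\beta$ to $\sum_Iq_i(\Delta_I)$. Among the other intervals, only those with $r\le H<t$ can have $\Delta_I\ne0$. There is one per scale, and each contributes $q_i(\xi-x_r)\le9$. Finally, $9\alpha\le5\alpha\beta$ because $\beta\ge2$. ∎

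### A.3 The Revisions Attack Every Policy

Let $\sigma_I$ be independent uniform signs, and define

$$\zeta=\sum_{I\in\mathcal I}\sigma_I\Delta_I,\qquad\rho^2=6V\beta,\qquad\mathcal G=\{\zeta\in\mathcal F_\rho\}.$$

**Lemma A.2.** $\Pr(\mathcal G^c)\le1/12$.

*Proof.* Fix $i$ and write $q_i(\zeta)=|\sum_I\sigma_Iz_I|^2$, where $\sum_I|z_I|^2\le V$. Let $g$ be a standard Gaussian vector, and let $\mu_k$ be the eigenvalues of $\sum_Iz_Iz_I^\top$. Then

$$\mathbb E\,e^{q_i(\zeta)/(4V)}=\mathbb E_g\prod_I\cosh\frac{\langle g,z_I\rangle}{\sqrt{2V}}\le\mathbb E_g\,e^{\sum_I\langle g,z_I\rangle^2/(4V)}=\prod_k\Big(1-\frac{\mu_k}{2V}\Big)^{-1/2}\le\sqrt2.$$

Markov's inequality and a union bound give $\Pr(\mathcal G^c)\le\sqrt2Ne^{-3\beta/2}\le\sqrt2e^{-3}<1/12$. ∎

Define

$$A_t=\sum_{I\in\mathcal I,\ I\subseteq(t,T]}|L_t\Delta_I|^2,\qquad A=\sum_{t=1}^HA_t.$$

For $1\le t\le H$, the interval $(t,T]$ is a disjoint union of at most $\alpha$ members of $\mathcal I$, whose increments sum to $\xi-x_t$. By Cauchy–Schwarz,

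$$\mathcal E\le\alpha A. \tag{6}$$

**Lemma A.3.** *For every policy, its regret $\mathrm{Reg}(\zeta/\rho)$ under the attack $\zeta/\rho$ satisfies $\mathbb E[\mathrm{Reg}(\zeta/\rho)\mathbf 1_{\mathcal G}]\ge A/(2\rho^2)$.*

*Proof.* By (3), $\rho^2\mathrm{Reg}(\zeta/\rho)=\sum_t|Z_t|^2$, where $Z_t=\rho\phi_t(\zeta/\rho)-L_t\zeta$. Fix $t$, and let $\mathbb E'$ denote expectation conditional on the signs of all intervals not contained in $(t,T]$. The remaining increments lie in $K_t$, so their signs do not affect $\phi_t$. Conditionally, we thus have

$$Z_t=z-\sum_{I\subseteq(t,T]}\sigma_IL_t\Delta_I$$

for a fixed vector $z$. In particular, $\mathbb E'|Z_t|^2\ge A_t$.

Giving $z$ an independent sign leaves the law of $|Z_t|$ unchanged. For any vectors $z_j$,

$$\mathbb E\Big|\sum_j\sigma_jz_j\Big|^4=\Big(\sum_j|z_j|^2\Big)^2+4\sum_{j<k}\langle z_j,z_k\rangle^2\le3\Big(\sum_j|z_j|^2\Big)^2.$$

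Hence $\mathbb E'|Z_t|^4\le3(\mathbb E'|Z_t|^2)^2$. With $p=\mathbb E'\mathbf 1_{\mathcal G^c}$, Cauchy–Schwarz and nonnegativity give

$$\mathbb E'\big[|Z_t|^2\mathbf 1_{\mathcal G}\big]\ge(1-\sqrt{3p})_+\,\mathbb E'|Z_t|^2\ge(1-\sqrt{3p})A_t.$$

By Jensen's inequality and Lemma A.2, $\mathbb E\sqrt{3p}\le1/2$. Take expectations and sum over $t$. ∎

### A.4 Completing the Proof

Lemma A.1 bounds the number of least-squares problems.

*Regret.* On $\mathcal G$, the attack $\zeta/\rho$ is admissible. By (6) and Lemma A.3, every policy $\pi$ satisfies

$$\mathcal E\le2\alpha\rho^2\,\mathcal R_1(\pi)=\Lambda\,\mathcal R_1(\pi). \tag{7}$$

Take the infimum over $\pi$ and the supremum over $\xi$.

An imperfect expert does not change $X_t$ or $x_t$. It adds a vector of squared norm at most $\delta_t$ inside the $t$-th term of (4). This proves the remark after the theorem.

*Performance drop.* The function $J_0(\cdot)=\min_aJ(a,\cdot)$ is convex. Both $\mathcal G$ and the law of $\zeta$ are symmetric, so $\mathbb E[(J_0(\zeta/\rho)-J_0(0))\mathbf 1_{\mathcal G}]\ge0$. Since $\mathcal D_1(\pi)\ge0$, Lemma A.3 gives $\mathcal D_1(\pi)\ge A/(2\rho^2)$. Also $J_0(\xi)-J_0(0)\le\mathcal D_1(\pi)$. The student's drop at $\xi$ is therefore

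$$J_0(\xi)-J_0(0)+\mathcal E\le(1+\Lambda)\mathcal D_1(\pi).$$

*Affine benchmark.* We use Nesterov's theorem [21]: if $\Gamma,X\succeq0$ and all $X_{ii}\le1$, then

$$\operatorname{tr}(\Gamma X)\le1.571\max_{\|z\|_\infty\le1}z^\top\Gamma z.$$

For an affine policy $\pi$, let $P_t$ be the linear part of $\phi_t-L_t$, and put $\Gamma=\sum_tP_t^\top P_t$. Averaging (3) over $\pm z$ shows that $z^\top\Gamma z\le\mathcal R_1(\pi)$ on the box. Since $P_t=-L_t$ on $K_t$,

$$A\le\sum_I\Delta_I^\top\Gamma\Delta_I\le1.571\,V\,\mathcal R_1(\pi).$$

Here we took $X=V^{-1}\sum_I\Delta_I\Delta_I^\top$, whose diagonal entries are at most one by Lemma A.1. Now (6) gives the last claim. ∎

## B Proof of Theorem 4.2

Keep $\epsilon=1$ and the objects $\xi,\Delta_I,\zeta,\mathcal G$, none of which depends on the expert or the cost. The action $\pi^e_t(s_t)$ is an affine function of $a_{<t}$ plus $P_t\xi$, for some linear map $P_t$. The student's action error is $P_t(x_t-\xi)$. Any other policy's error is $\phi_t(\xi)-P_t\xi$, with $\phi_t$ constant on cosets of $K_t$.

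Write $\xi-x_t$ as a sum of at most $\alpha$ increments, as in (6). An even convex function is nondecreasing along rays from zero. By convexity, some $I_t\subseteq(t,T]$ therefore satisfies

$$\ell_t(P_t(x_t-\xi))\le\ell_t(\alpha P_t\Delta_{I_t}).$$

Attack an arbitrary policy $\pi$ with $\alpha\zeta$. Let $e$ be its error at time $t$, and let $e'$ be its error when $\sigma_{I_t}$ is flipped. Then $(e-e')/2=\pm\alpha P_t\Delta_{I_t}$, so

$$\tfrac12\big(\ell_t(e)+\ell_t(e')\big)\ge\ell_t(\alpha P_t\Delta_{I_t}).$$

The event that $\mathcal G$ holds for both sign vectors is invariant under the flip and has probability at least $5/6$. Hence $\mathbb E[\ell_t(e)\mathbf 1_{\mathcal G}]\ge\frac56\ell_t(\alpha P_t\Delta_{I_t})$. Summing over $t$ bounds the student's loss by $\frac65\mathcal L_{\alpha\rho}(\pi)$. Finally, $\alpha\rho=\sqrt{438}\,\alpha^{3/2}\beta\le\gamma$. ∎

## C Proof of Theorem 4.3

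Let $\tilde J$ be the second-order Taylor polynomial of $J$ at $(a^\circ,0)$. We call $(\tilde J,\tilde o)$, with unconstrained actions, the *Taylor model*. It has the two properties required in Appendix A.1. Thus (2), (3) and the bound (7) on the sum (4) hold for it. Let $u_t,M_t,L_t$ refer to this model, and write its minimax regret at budget $\epsilon$ as $r\epsilon^2$.

**Local expansions.** The tail $a^\circ_{\ge t}$ uniquely minimizes the unattacked cost-to-go from $s_t^\circ$. The Hessian there is a principal submatrix of a positive definite matrix. By compactness, minimizers of slightly perturbed problems lie near this tail. The implicit function theorem then makes them unique and continuously differentiable in the perturbation.

In particular, $\pi_t^e$ is $C^1$ near $s_t^\circ$, so its clone is accurate to $o(\epsilon)$ within distance $O(\epsilon)$. Likewise, $a^*(\xi)=\arg\min_aJ(a,\xi)$ is $C^1$ near zero. The derivative of a nondegenerate partial minimizer of $J$ depends only on second derivatives, which $J$ and $\tilde J$ share. Uniformly over $a-a^\circ=O(\epsilon)$ and $\xi=O(\epsilon)$, we obtain:

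(i) The regrets of $(a,\xi)$ in the two models differ by $o(\epsilon^2)$.

(ii) If $\xi$ vanishes after time $t$, then $\hat\pi^e_t(\tilde s_t(a_{<t},\xi))=u_t(a_{<t})+M_t\xi+o(\epsilon)$.

(iii) With $D_t^+$ a right inverse of $D_t$, the vector $d_t(a,\xi)=D_t^+\big(o_t(a_{<t},\xi)-\tilde o_t(a_{<t},\xi)\big)$ is $o(\epsilon)$. It depends on $a$ only through $a_{<t}$.

For small $\xi$, the function $J(\cdot,\xi)$ is uniformly strongly convex near $a^\circ$ and has a uniform positive gap elsewhere on the compact action set. This gives one more fact:

(iv) There is $\mu>0$ such that, for all small $\xi$, every feasible $a$ has regret at least $\mu|a-a^*(\xi)|^2$.

We also use that neither cost depends on $v$, and that truncating an attack in time does not increase any $q_i$.

**The student.** Fix $\xi\in\mathcal F_\epsilon$. Along the student's run, define $\xi'$ by replacing $v_t$ with $v_t+d_t(a,\xi)$. The true observations are exactly those of the Taylor model under $\xi'$.

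Suppose inductively that $a_{<t}-a^\circ_{<t}=O(\epsilon)$. By (iii), the truncation of $\xi'$ at time $t$ lies in $\mathcal F_{2\epsilon}$ for small $\epsilon$. Step 2 therefore terminates, with $x_t=O(\epsilon)$. By (ii),

$$a_t=u_t(a_{<t})+M_tx_t+o(\epsilon)=a_t^\circ+O(\epsilon).$$

This completes the induction and shows that $\xi'\in\mathcal F_{2\epsilon}$. By (i) and (2), the regret is $\sum_t|L_t(x_t-\xi')|^2+o(\epsilon^2)$. Hence (7) gives

$$\mathcal R_\epsilon(\hat\pi_\epsilon)\le4\Lambda r\epsilon^2+o(\epsilon^2). \tag{8}$$

**The benchmark.** We claim that $\mathcal R^*_\epsilon\ge r\epsilon^2/4-o(\epsilon^2)$. It suffices to consider policies $\pi$ with $\mathcal R_\epsilon(\pi)\le r\epsilon^2$. By (iv), their actions under attacks in $\mathcal F_\epsilon$ are within $O(\epsilon)$ of $a^\circ$, uniformly in $\pi$.

Run such a policy in the Taylor model against $\xi\in\mathcal F_{\epsilon/2}$, and call its actions $a$. Define $\xi''$ by replacing $v_t$ with $v_t-d_t(a,\xi)$. The true system under $\xi''$ produces the same observations and actions.

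If the truncation of $\xi''$ at time $t-1$ lies in $\mathcal F_\epsilon$, then $a_{<t}-a_{<t}^\circ=O(\epsilon)$. By (iii), the truncation at time $t$ then lies in $\mathcal F_\epsilon$ as well. Induction gives $\xi''\in\mathcal F_\epsilon$. By (i), the regret in the Taylor model is at most $\mathcal R_\epsilon(\pi)+o(\epsilon^2)$. Its supremum over $\xi\in\mathcal F_{\epsilon/2}$ is at least $r\epsilon^2/4$, which proves the claim. Combining the claim with (8) proves the theorem. ∎

## D Proofs of the Lower Bounds

In all instances, $\epsilon=1$, the state is constant with $s_t=s=w_1$, and the expert is $\pi_t^e(s)=s$. Every cost we use is nonnegative and vanishes exactly when $a=s$. The expert is therefore uniquely optimal, and regret equals total cost.

We use Hilbert's inequality [22], with its constant rounded up. For all real $z_1,\dots,z_B$,

$$\sum_j\Big(\sum_{i\ne j}\frac{z_i}{i-j}\Big)^2\le9.87\sum_iz_i^2. \tag{9}$$

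### D.1 Proof of Theorem 5.1

**The system.** Fix a depth $d$ and an even number $B$. The state consists of $B$ copies of a binary tree. It has a coordinate $s^j_\tau\in[-1,1]$ for each copy $j\le B$ and each sign string $\tau$ of length less than $d$. For $\omega\in\{\pm1\}^d$, put

$$y^j_{\omega,0}=0,\qquad y^j_{\omega,k}(s)=\omega_k\,s^j_{\omega_{<k}}\quad(1\le k\le d).$$

The sensory attack acts only at the first step. It has coordinates $v^j_{\omega,r}\in[-1,1]$, indexed by $j\le B$ and $\omega,r\in\{\pm1\}^d$. Define

$$\nu^j_{\omega,k}=2^{-d}\sum_rr_kv^j_{\omega,r}.$$

Bessel's inequality gives $\sum_k(\nu^j_{\omega,k})^2\le1$. Conversely, any values with $\sum_k|\nu^j_{\omega,k}|\le1$ are attained by $v^j_{\omega,r}=\sum_kr_k\nu^j_{\omega,k}$.

The first observation includes all the readings

$$z^j_{\omega,k}=y^j_{\omega,k}(s)-y^j_{\omega,k-1}(s)+4\nu^j_{\omega,k}.$$

Time steps are the pairs $(k,j)\in[d]\times[B]$, in lexicographic order. At step $(k,j)$, the agent observes $s^j_\tau$ exactly for every $\tau$ of length $k-1$. The horizon is $dB$, and the box has at most $2B4^d$ coordinates.

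**The costs.** For $\Omega=(\omega^1,\dots,\omega^B)$, write $y^i_k=y^i_{\omega^i,k}$, and define $z^i_k$ and $\nu^i_k$ likewise. Set

$$l_{k,j}=\sum_{i>j}\frac{y^i_k}{i-j},\qquad c^\Omega_{k,j}(s,a)=\big(l_{k,j}(a-s)\big)^2+\eta|a-s|^2.$$

**An affine policy that knows $\Omega$.** At step $(k,j)$, it can compute

$$\hat y^i_k=y^i_{k-1}(s)+z^i_k=y^i_k(s)+4\nu^i_k$$

for every $i$. It therefore also knows $\nu_k^i$ for $i\le j$. For $j<B$, the functional $l_{k,j}$ is nonzero, so the policy can choose $a$ linearly in its observations with

$$l_{k,j}(a)=\sum_{i>j}\frac{\hat y^i_k}{i-j}+\sum_{i<j}\frac{4\nu^i_k}{i-j}.$$

Then $l_{k,j}(a-s)=4\sum_{i\ne j}\nu^i_k/(i-j)$. For $j=B$, the functional vanishes and the policy plays zero. By (9), the total cost without the $\eta$ term is at most

$$16\cdot9.87\sum_{i,k}(\nu^i_k)^2\le158B.$$

The actions are bounded and there are finitely many $\Omega$. One sufficiently small $\eta>0$ thus gives $\mathcal R_1^{\rm aff}\le160B$ for all $\Omega$.

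**A policy that does not know $\Omega$.** Draw $\Omega$ uniformly. Let the attacker set $s^j_{\omega^j_{<k}}=\omega^j_k$ for all $j,k$, and set all other state coordinates to zero.

For any $\omega$, the sequence $y^j_{\omega,k}(s)$ starts at $0$. It equals $1$ as long as $\omega$ agrees with $\omega^j$, equals $-1$ at the first disagreement, and equals $0$ afterwards. Its total variation is at most $4$, so the sensory attack can make every reading $z^j_{\omega,k}$ zero.

The action $a$ at step $(k,j)$ then depends only on the prefixes $\omega^i_{<k}$, the signs $\omega^i_k$ with $i\le j$, and the student's own randomness. Conditional on these, the signs $\omega^i_k$ with $i>j$ are uniform. Thus $l_{k,j}(a)$ has conditional mean zero, whereas $l_{k,j}(s)=\sum_{i=1}^{B-j}1/i$. The expected total cost is at least

$$d\sum_{j\le B/2}\Big(\sum_{i=1}^{B-j}\frac1i\Big)^2\ge\frac{dB}2\ln^2\frac B2.$$

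Some $\Omega$ attains at least this value, so the price is at least $d\ln^2(B/2)/320$.

Choose $d=\lfloor\frac18\log_2N\rfloor$ and $B=2\lfloor\sqrt H/2\rfloor$. In the stated range, $dB\le H$ and $2B4^d\le2N^{3/4}\le N$. Pad with unused attack coordinates, and with final steps of cost $|a-s|^2$. The state has been fully revealed by then, so these steps cost the benchmark nothing. This proves part 1.

**Energy budget.** Let $s\in\mathbb R^H$ with $|s|\le1$, and reveal its coordinate $s^j$ at step $j$. For $\omega\in\{\pm1\}^H$, use the cost $(l_j(a-s))^2+\eta|a-s|^2$, where $l_j(s)=\sum_{i>j}\omega_is^i/(i-j)$.

An affine policy that knows $\omega$ can arrange $l_j(a)=-\sum_{i<j}\omega_is^i/(i-j)$ for $j<H$. By (9), its cost is at most $10$ for small $\eta$.

Against any fixed student, draw $\omega$ uniformly and set $s=\omega/\sqrt H$. As above, $l_j(a)$ has conditional mean zero. The expected cost is therefore at least

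$$\frac1H\sum_{j=1}^H\Big(\sum_{i=1}^{H-j}\frac1i\Big)^2=\Omega(\log^2H).$$

This proves part 2. ∎

### D.2 Proof of Proposition 5.2

**Part 1.** Take $H=2$, a scalar state, $o_1=s$, $o_2=s+v$, and $c_t=(a-s)^2$. Remembering $o_1$ gives zero regret. A memoryless policy can be shown $o_2=0$ for both $s=1$ and $s=-1$, so its worst-case regret is at least one.

**Part 2.** We use the classical projection argument of [23]. Let $U$ be the normalized Sylvester–Hadamard matrix of order $N$. It is symmetric, with $U^2=I$, $\operatorname{tr}U=0$ and $|U_{ij}|=N^{-1/2}$. Take $H=1$, $s\in[-1,1]^N$ and $o=(I-U)s$. The subspace $K=\ker(I-U)$ has dimension $N/2$. An affine policy has error $s-a=Ps+z$, where $P$ is the identity on $K$.

For the cost $|(I-U)(a-s)|^2+\eta|a-s|^2$, playing $o/2$ has regret at most $\eta N$. Letting $\eta\to0$, a finite price forces $UP=P$. Thus $P$ is a projection onto $K$, and

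$$N/2=\operatorname{tr}P=\operatorname{tr}(UP)\le N^{-1/2}\sum_{i,j}|P_{ij}|.$$

Some row $i$ of $P$ therefore has $\ell_1$ norm at least $\sqrt N/2$. For the cost $\langle e_i,a-s\rangle^2+\eta|a-s|^2$, the policy has worst-case regret at least $N/4$. Playing zero has regret at most $1+\eta N$. Let $\eta\to0$.

**Part 3.** Take $H=1$, $s\in[-1,1]$ and no observation. Consider the convex $C^2$ costs

$$c^\pm=\max\{\pm(a-s),0\}^3+\eta(a-s)^2.$$

Playing $\mp1$ has regret at most $4\eta$ under $c^\pm$. Any fixed action has worst-case regret at least one under one of the two costs. Let $\eta\to0$. ∎
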